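# Pooling Bottlenecks of Hypergraph Diffusion Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

ED-HNN (Wang et al., 2023) represents every continuous equivariant operator on a hyperedge of $K$ scalar features by pooling $K-1$ numbers. We ask how much can be saved if the potential is convex, an error $\varepsilon$ is allowed at each node, and the network may be deep. We study continuous sum-pooling networks with attributes in $[0,1]$ and count their *budget*, the number of reals that a hyperedge pools over all layers. For one proximal operator, with $K$ large and $\varepsilon$ small, the worst-case budget is $\Theta(\min\{K,\sqrt K/\varepsilon\})$. This saving can disappear when hyperedges are coupled. For every large odd $K$, we construct a hypergraph with maximum degree 7 and $K^{O(\log K)}$ nodes on which diffusion with the squared Lovász extension of the clique cut needs a budget above $K/9$, even for a small constant worst-node error. The bound holds at every depth, with node identifiers and unrestricted memory. Without the square, a weight-tied ED-HNN reaches any fixed accuracy on the same hypergraph with budget $O(\log^4K)$.

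## 1 Introduction

Hypergraph diffusion computes node features by minimizing a fidelity term plus one potential per hyperedge. Common potentials include total variation (Hein et al., 2013) and squared Lovász extensions of cut functions (Li et al., 2020). Wang et al. (2023) turned the solvers of these problems into a neural architecture, ED-HNN. Their Theorem 1 shows that a pooled vector of dimension $K-1$ suffices for any continuous diffusion operator on a hyperedge of size $K$.

Such a vector is essentially a lossless description of the hyperedge, and there are three reasons to hope for something smaller. Diffusion operators usually come from convex potentials, applications tolerate some error, and a deep network can decide what to pool after seeing its earlier pools. Known lower bounds for continuous sum pooling (Wagstaff et al., 2022; Syed et al., 2026) leave this hope open, since they concern one pooling step and targets with no convexity constraint.

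In this work, we first settle the question for one hyperedge, up to constant factors. At fixed accuracy, convexity lowers the dimension from order $K$ to order $\sqrt K$. Depth gives no further saving in the worst case.

Our main result concerns coupled hyperedges. For the squared clique-cut potential, the proximal operator can be approximated with a dimension independent of $K$. Nevertheless, approximating the diffusion requires pooling $\Omega(K)$ numbers per hyperedge. A tree of hyperedges amplifies details of size $K^{-2}$ into a constant change at its root, and a narrow network must miss some of these details.

Finally, we show that the square is responsible. For a class of potentials that includes total variation and the unsquared clique cut, on hypergraphs of bounded degree, ED-HNN needs only width and depth logarithmic in the number of nodes.

## 2 Preliminaries: Hypergraph Diffusion and Pooling Networks

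Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a hypergraph whose hyperedges have size $K\ge2$. Node $v$ has degree $d_v$, a scalar attribute $x_v$ and a scalar feature $h_v$. We write $H_e$ for the restriction of $h$ to $e$, and $\varsigma(z)$ for $z$ sorted in decreasing order.

**Definition 1 (Hypergraph Diffusion).** A *potential* is a convex permutation-invariant function $g:\mathbb R^K\to\mathbb R$. Its diffusion is
$$h^*(x)=\arg\min_h\ \tfrac12\|h-x\|_2^2+\sum_{e\in\mathcal E}g(H_e).$$
On a single hyperedge, $h^*$ is the proximal operator $\mathrm{prox}_g$.

**Example 1 (Lovász potentials).** Let $y\in\mathbb R^K$ be non-increasing with sum zero. Then $\langle y,\varsigma(z)\rangle$ is nonnegative and convex. It is the Lovász extension of a cardinality-based cut function (LEC). The clique cut corresponds to $y_i=(K+1-2i)/K$ and gives
$$C(z)=\frac1K\sum_{i<j}|z_i-z_j|,\qquad g_1=C,\qquad g_2=\frac{C^2}{2K}.$$
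These are instances of the LEC potentials with $p=1,2$ in Wang et al. (2023). With this scaling, the subgradients of both on $[0,1]^K$ have entries in $[-1,1]$.

**Definition 2 (Pooling Network).** Node $v$ starts in state $\xi_v^{(0)}=x_v$. For $l=1,\dots,L$, the network computes
$$p_e^{(l)}=\sum_{u\in e}\phi^{(l)}_{u,e}\big(\xi_u^{(l-1)}\big)\in\mathbb R^{m_l},\qquad \xi_v^{(l)}=\Psi_v^{(l)}\Big(\xi_v^{(l-1)},\big(p_e^{(l)}\big)_{e\ni v}\Big).$$
All maps are continuous, states have any finite dimension, and $\xi_v^{(L)}\in\mathbb R$ is the output. The *width* of layer $l$ is $m_l$, and the *budget* is $B=\sum_l m_l$. The *error* is the supremum of $|\xi_v^{(L)}-h_v^*(x)|$ over $v\in\mathcal V$ and $x\in[0,1]^{\mathcal V}$.

The maps may depend on the whole hypergraph and on node identities. A node may also store a variable for each incident hyperedge, such as an ADMM dual variable. ED-HNN is the special case
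$$h_v\leftarrow\varphi\Big(h_v,\ \sum_{e\ni v}\rho\Big(h_v,\sum_{u\in e}\phi(h_u)\Big),\ x_v,\ d_v\Big),$$
with the same three maps in every layer. If $\phi$ takes values in $\mathbb R^m$, then $B=Lm$. We allow arbitrary continuous maps and do not count the sizes of the MLPs that would approximate them.

We use two known facts. First, $\mathrm{prox}_g$ is permutation equivariant and 1-Lipschitz in $\ell_2$. Second, every continuous equivariant $\psi:[0,1]^K\to\mathbb R^K$ can be written as $[\psi(z)]_i=\rho(z_i,\sum_j\phi(z_j))$ with $\rho,\phi$ continuous and $m=K-1$. These are Propositions 1–2 and Theorem 1 of Wang et al. (2023).

## 3 The Budget of Hypergraph Diffusion

Sec. 3.1 treats a single hyperedge and introduces our two tools. Sec. 3.2 gives the lower bound for coupled hyperedges, and Sec. 3.3 identifies potentials that escape it. Sec. 3.4 compares these results with earlier work. All proofs are in Appendix A.

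### 3.1 A Square-Root Law for One Hyperedge

Our upper bounds pool a soft histogram of the features.

**Lemma 1.** Let $\psi:[0,1]^K\to\mathbb R^K$ be equivariant and $a$-Lipschitz in $\ell_\infty$. For every $m\ge1$, there are continuous maps $\phi:\mathbb R\to\mathbb R^m$ and $\rho$ such that
$$\Big|\rho\Big(z_i,\sum_j\phi(z_j)\Big)-[\psi(z)]_i\Big|\le \frac am\qquad\text{for all } z\in[0,1]^K \text{ and all } i.$$
If $\psi$ takes values in $[0,1]^K$, then $\rho$ takes values in $[0,1]$.

Our lower bounds split the nodes into two groups, which hold vectors $s$ and $t$. A network with a small budget cannot always tell whether these vectors are equal or far apart.

**Lemma 2.** Consider a pooling network of budget $B$ and a set $U\subset\mathcal V$ such that $M$ hyperedges meet both $U$ and its complement. Let $x(s,t)$, for $s,t\in[-1,1]^n$, be a continuous family of inputs whose entries in $U$ depend only on $s$ and whose other entries depend only on $t$. Let $\ell:\mathbb R^n\to\mathbb R^r$ be linear, and suppose $R:=2MB+r<n$. Then there is an $s$ such that:

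1. $\ell(s)=0$, and $|s_j|=1$ for at least $n-R$ indices $j$;
2. every node outside $U$ has the same output on $x(s,s)$ and on $x(-s,s)$.

Together, the lemmas determine how far the dimension $K-1$ can be reduced for proximal operators.

**Theorem 1.** Let $K$ exceed an absolute constant, let $0<\varepsilon\le1/28$, and let $\mathcal G$ be a single hyperedge.

(a) For every potential, one ED-HNN layer of width $\min\{K-1,\lceil\sqrt K/\varepsilon\rceil\}$ achieves error at most $\varepsilon$.

(b) There is a potential, depending on $K$ and $\varepsilon$, for which every pooling network with error at most $\varepsilon$ has
$$B\ge\frac1{6400}\min\Big\{K,\frac{\sqrt K}{\varepsilon}\Big\}.$$
This potential is a supremum of squared LEC potentials.

### 3.2 Coupled Hyperedges Need a Linear Budget

The potential in Theorem 1(b) is designed to be hard. In contrast, the squared clique cut is easy on one hyperedge.

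**Proposition 1.** The operator $\mathrm{prox}_{g_2}$ is 2-Lipschitz in $\ell_\infty$. Hence one layer of width $\lceil2/\varepsilon\rceil$ approximates it within $\varepsilon$, for every $K$.

One might expect a stack of such narrow layers to approximate the diffusion cheaply. Our main theorem rules this out.

**Theorem 2.** For every sufficiently large odd $K$, there is a $K$-uniform hypergraph $\mathcal T_K$ with maximum degree 7, diameter $O(\log K)$ and $K^{O(\log K)}$ nodes, with the following property. For the potential $g_2$, every pooling network on $\mathcal T_K$ with budget $B\le K/9$ has error at least $1/30000$.

The hypergraph is a tree of hyperedges. Each bottom hyperedge contains $(K-1)/2$ pairs of nearly equal attributes. Separating the members of the pairs by $1/K$ changes the force that this hyperedge exerts on its parent node by $\Theta(K^{-2})$. Lemma 2 shows that a network with a small budget can miss such a separation. The diffusion, however, multiplies the average change by about $-6/5$ at each level. After $O(\log K)$ levels the change has constant size.

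**Remark on sharpness.** On the family of inputs used in the proof, a budget of $K+O(\log K)$ recovers the value at the root with error $o(1)$ (Appendix A.5). The order of the bound is therefore optimal for that task.

### 3.3 Narrow ED-HNNs for Lattice-Submodular Potentials

The amplification above requires a diffusion that can expand $\ell_\infty$ distances. The following condition excludes this.

**Definition 3 (Lattice-Submodular Potential).** A potential $g$ is *lattice-submodular* if, for all $z,z'\in\mathbb R^K$ and $t\in\mathbb R$,
$$g(z+t\mathbf 1)=g(z),\qquad g(z\vee z')+g(z\wedge z')\le g(z)+g(z').$$
Here $\vee$ and $\wedge$ are the entrywise maximum and minimum.

All unsquared LEC potentials in Example 1 qualify, because they are integrals of a submodular cut function over level sets. This includes $g_1$ and the total variation $\max z-\min z$.

**Theorem 3.** Let $g$ be a lattice-submodular potential whose subgradients on $[0,1]^K$ have entries bounded in absolute value by $\Lambda\ge1$. For $0<\varepsilon<1$, $D\ge1$ and $N\ge2$, put $S=D^2\Lambda^2\varepsilon^{-2}\log N$. There is a weight-tied ED-HNN of width $O(S/\varepsilon)$ and depth $O(S\log(2/\varepsilon))$ with error at most $\varepsilon$ on every $K$-uniform hypergraph with at most $N$ nodes and maximum degree at most $D$. The implied constants are absolute.

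The network is given in Algorithm 1. It stores one scalar feature per node and no dual variables.

> **Algorithm 1: Narrow ED-HNN**
>
> **Initialization:** $h=x$, $\ \mu=D/(64S)$, $\ \gamma=\mu/(D+\mu)$, $\ m=\lceil4/(\gamma\varepsilon)\rceil$. Take $\phi,\rho$ from Lemma 1 for $\psi=\mathrm{prox}_{\mu g}$.
>
> **Repeat** $L=\lceil\gamma^{-1}\log(4/\varepsilon)\rceil$ **times:**
> 1. Compute $p_e=\sum_{u\in e}\phi(h_u)$ for all $e$.
> 2. Set $h_v\leftarrow\gamma x_v+(1-\gamma)\big[(1-\frac{d_v}{D})h_v+\frac1D\sum_{e\ni v}\rho(h_v,p_e)\big]$ for all $v$.

**The cost of squaring.** On $\mathcal T_K$ we have $D=7$ and $\log N=O(\log^2K)$. At any fixed error below $1/30000$, the potential $g_1$ therefore needs budget $O(\log^4K)$, while $g_2$ needs more than $K/9$. The hypergraph and the cut function are the same in both cases, and both proximal operators can be approximated at a width independent of $K$.

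### 3.4 Related Works: Lower Bounds for Pooling and Message Passing

The closest results concern a single sum pooling (Zaheer et al., 2017). Wagstaff et al. (2022) proved that uniform approximation of all continuous invariant functions of $K$ scalars needs width $K$. Syed et al. (2026) gave lower bounds for vector features and Janossy pooling using the Borsuk–Ulam theorem. These works find two inputs with the same pooled vector and different targets. We follow that strategy, but allow adaptive layers and restrict the targets to convex diffusions. Under this restriction, the answer for one set at fixed accuracy changes from $K$ to $\sqrt K$.

Lower bounds for deep networks usually count bits. Loukas (2020) bounded depth times width for graph problems. Rohatgi et al. (2024) separated node and edge embeddings under memory constraints. Bhattacharyya (2026) proved nearly linear bounds for stacked Deep Sets with noisy sums and Boolean targets. Our bounds allow exact real arithmetic and assume only continuity. Lemma 2 combines the fooling-set argument for equality (see Kushilevitz & Nisan, 1997) with the use of Borsuk–Ulam for nonlinear widths (DeVore et al., 1989). Communication with real-valued messages goes back to Abelson (1980).

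The upper bounds also use known ideas. The link between order preservation and $\ell_\infty$-nonexpansiveness is classical (Crandall & Tartar, 1980), and Algorithm 1 averages proximal operators as in Yu (2013). Our addition is a worst-node guarantee at a pooled width with no direct dependence on $K$.

## 4 Conclusion

For scalar features and a small fixed worst-node error, the dimension $K-1$ of ED-HNN can be lowered to order $\sqrt K$ for one proximal operator, and no further in general. For the full diffusion, a standard squared Lovász potential already forces a linear budget, whereas its unsquared version does not. These statements are asymptotic, and we have not optimized the constants. Theorem 2 concerns one node of a hypergraph of quasi-polynomial size and says nothing about average error. Whether polynomial size suffices at bounded degree remains open.

## A Deferred Proofs

We write $\mathrm{clip}_I$ for the projection onto an interval $I$.

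Both lower bounds use potentials that are shift-invariant and homogeneous of degree 2. For these, $h^*((x+3)/6)=(h^*(x)+3)/6$. We may therefore construct inputs in $[-3,3]^{\mathcal V}$ and divide the resulting error by 6.

### A.1 Proof of Lemma 1

For $1\le l\le m$ and $1\le r\le K-1$, define
$$\phi_l(t)=\mathrm{clip}_{[0,1]}(mt-l+1),\qquad Z_r(p)=\frac1m\sum_{l=1}^m\mathrm{clip}_{[0,1]}(p_l-r+1).$$
Let $p$ be the sum of $\phi$ over $K-1$ numbers in $[0,1]$. Suppose the $r$-th largest of them lies in $J=[(l_0-1)/m,\ l_0/m]$. For $l<l_0$, at least $r$ of the numbers have $\phi_l=1$, so $p_l\ge r$. For $l>l_0$, at most $r-1$ of them have $\phi_l>0$, so $p_l\le r-1$. Hence $Z_r(p)\in J$.

Thus $Z(p)$ is within $1/m$ of the sorted numbers in $\ell_\infty$. Put
$$\rho(t,p)=\big[\psi\big(\mathrm{clip}_{[0,1]}(t),\,Z(p-\phi(t))\big)\big]_1.$$
By equivariance, $[\psi(z)]_i=[\psi(z_i,\varsigma(z_{-i}))]_1$, where $z_{-i}$ omits entry $i$. The Lipschitz bound gives the claim. ∎

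### A.2 Proof of Lemma 2

Identify the sphere $\mathbb S^R$ with the real polynomials $P$ of degree at most $R$ whose coefficient vector has norm 1. Such a polynomial has at most $R$ roots. So the $(R+1)$-th smallest of $|P(1)|,\dots,|P(n)|$ is positive, and by compactness it is at least some $\eta>0$ independent of $P$. The map
$$s_j(P)=\mathrm{clip}_{[-1,1]}\big(P(j)/\eta\big),\qquad j=1,\dots,n,$$
is continuous and odd, and at least $n-R$ of its entries equal $\pm1$.

Run the network on $x(s,s)$. For each layer and each of the $M$ cut hyperedges $e$, record the two partial sums of $p_e^{(l)}$ over $e\cap U$ and $e\setminus U$. This gives a continuous map $\tau(s)\in\mathbb R^{2MB}$.

The Borsuk–Ulam theorem states that a continuous map $\mathbb S^R\to\mathbb R^R$ takes the same value at some pair of antipodal points. Apply it to $P\mapsto(\tau(s(P)),\ell(s(P)))$. We obtain $s=s(P)$ with $\tau(s)=\tau(-s)$ and $\ell(s)=\ell(-s)$, so $\ell(s)=0$.

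Now run the network on $x(-s,s)$. We claim that after every layer, nodes in $U$ have their states from the run on $x(-s,-s)$, and all other nodes have their states from the run on $x(s,s)$. This holds initially. Suppose it holds before a layer. An uncut hyperedge then pools the same vector as in the run that its nodes follow. For a cut hyperedge, both partial sums agree between the two reference runs, so its pooled vector is the same in all three runs. The claim follows by induction. ∎

### A.3 Proof of Theorem 1

**(a)** An operator that is 1-Lipschitz in $\ell_2$ is $\sqrt K$-Lipschitz in $\ell_\infty$. Apply Lemma 1, or the exact representation with $m=K-1$ if that is narrower.

**(b)** We build two separated families of inputs and interpolate prescribed proximal values on them by a maximum of supporting functions, a standard device (see Taylor et al., 2017). Set
$$n=\Big\lfloor\frac{\min\{K,\sqrt K/\varepsilon\}}{1600}\Big\rfloor,\qquad b=\Big\lfloor\frac{K-3}{8n}\Big\rfloor,\qquad\delta=\frac1{4n},\qquad \tau=7\varepsilon\le\frac14.$$
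For large $K$, we have $n\ge1$ and $b\ge K/(32n)$.

*Step 1: the inputs.* Given $s,t\in[-1,1]^n$, let $u=(s,t)\in[-1,1]^{2n}$. For $1\le j\le2n$, put $c_j=1+(2j-1)\delta$ and $\vartheta_j=\pi(1+u_j)/4$. *Block $j$* consists of $b$ copies of each of the four numbers
$$c_j\pm\delta\cos\vartheta_j,\qquad -c_j\pm\delta\sin\vartheta_j.$$
The vector $z(s,t)\in[-3,3]^K$ consists of the $2n$ blocks, the entries $3$ and $-3$, and $n_0=K-2-8nb\ge1$ zeros.

The intervals $[c_j-\delta,c_j+\delta]$ tile $[1,2]$. We can therefore fix one ordering of the coordinates in which every $z(s,t)$ is non-increasing. All these vectors have sum zero and the same Euclidean norm. Define the compact sets
$$\mathcal S_+=\{z(t,t)\},\qquad\mathcal S_-=\{z(-s,s):\ |s_j|=1\text{ for at least }n/2\text{ indices }j\}.$$

Compare $z(-s,s)$ with $z(t,t)$ at an index with $|s_j|=1$. In the first vector, blocks $j$ and $n+j$ use the unit vectors $(\cos\vartheta,\sin\vartheta)=(1,0)$ and $(0,1)$, in some order. In the second, they use one common unit vector. Its squared distances to $(1,0)$ and $(0,1)$ sum to at least 1, so the two blocks contribute at least $2b\delta^2$ to the squared distance. Hence
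$$\mathrm{dist}(\mathcal S_+,\mathcal S_-)^2\ge nb\delta^2\ge\frac{K}{512n^2}\ge5000\,\varepsilon^2\ge96\,\tau^2.\tag{1}$$

*Step 2: the potential.* Let $w$ equal $\tau$ at the two entries $\pm3$, equal $-2\tau/n_0$ at the zeros, and vanish elsewhere. Then $w$ has sum zero, is orthogonal to every $z(s,t)$, and satisfies $\|w\|_2^2\le6\tau^2$. Since $\tau\le1/4$, the vectors $z(s,t)/2\pm w$ are non-increasing. Define
$$F(v)=\max_{\sigma=\pm1,\ z\in\mathcal S_\sigma}\big\langle\tfrac z2+\sigma w,\ \varsigma(v)\big\rangle,\qquad g=\frac{F^2}{2Q},\qquad Q=\tfrac14\|z\|_2^2-\|w\|_2^2>0.$$
The number $Q$ does not depend on $z$, and $g$ is a supremum of squared LEC potentials.

Fix $z\in\mathcal S_\sigma$, and put $a=z/2+\sigma w$ and $v=z/2-\sigma w$. For any competitor $a'=z'/2+\sigma'w$ in the maximum,
$$\langle a-a',v\rangle=\tfrac18\|z-z'\|_2^2-(1-\sigma\sigma')\|w\|_2^2\ge0,$$
where we use (1) if $\sigma\ne\sigma'$. So $F(v)=\langle a,v\rangle=Q$. By the rearrangement inequality, $F(v')\ge\langle a,v'\rangle$ for all $v'$. Hence $a\in\partial F(v)$, and therefore $z-v=a\in\partial g(v)$. This means
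$$\mathrm{prox}_g(z)=z/2-\sigma w\qquad\text{for } z\in\mathcal S_\sigma.$$

*Step 3: the collision.* Suppose $B\le n/4$. Apply Lemma 2 with $U$ the first $n$ blocks, $M=1$ and $r=0$. The node with attribute 3 then has the same output on a point of $\mathcal S_+$ and a point of $\mathcal S_-$. Its two targets differ by $2\tau$, so the error after rescaling is at least $\tau/6>\varepsilon$. Thus error at most $\varepsilon$ forces $4B\ge n+1$, which is the claimed bound. ∎

### A.4 Proofs of Proposition 1 and Theorem 3

We start with a standard monotonicity property.

**Lemma 3.** Let $f$ be a finite convex function on a Euclidean space that satisfies the two conditions of Definition 3. If $q\in\partial f(u)$ and $q'\in\partial f(u')$, then for every $\beta>0$,
$$\sum_i(q_i-q_i')\,e^{\beta(u_i-u_i')}\ge0.\tag{2}$$
Moreover, $\max_i[\mathrm{prox}_f(z)-\mathrm{prox}_f(z')]_i\le\max_i(z_i-z_i')$. In particular, $\mathrm{prox}_f$ is 1-Lipschitz in $\ell_\infty$.

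*Proof.* Fix $t\in\mathbb R$, and put $u''=u'+t\mathbf 1$ and $w=(u-u'')_+$. Shift invariance gives $q'\in\partial f(u'')$. Since $u\wedge u''=u-w$ and $u\vee u''=u''+w$,
$$f(u)+f(u'')\ge f(u-w)+f(u''+w)\ge f(u)+f(u'')-\langle q-q',w\rangle.$$
So $\langle q-q',(u-u'-t\mathbf 1)_+\rangle\ge0$ for all $t$. Integrating against $\beta^2e^{\beta t}\,dt$ gives (2).

For the second claim, let $u,u'$ be the two proximal points. Take $q=z-u$, $q'=z'-u'$ and $t=\max_i(z_i-z_i')$. Then $q-q'\le t\mathbf 1-(u-u')$ entrywise, so $0\le\langle q-q',w\rangle\le-\|w\|_2^2$. Hence $w=0$. ∎

**Proof of Proposition 1.** Let $u=\mathrm{prox}_{g_2}(z)$. Then $z=u+\lambda q$, where $\lambda=C(u)/K$, $q\in\partial C(u)$ and $\|q\|_\infty\le1$. Define $u'$ and $\lambda'$ from $z'$ in the same way. We have
$$u=\mathrm{prox}_{\lambda'C}\big(z-(\lambda-\lambda')q\big),\qquad u'=\mathrm{prox}_{\lambda'C}(z').$$
Lemma 3 gives $\|u-u'\|_\infty\le\|z-z'\|_\infty+|\lambda-\lambda'|$. The weights of $C$ satisfy $\|y\|_1\le K/2$, so $|\lambda-\lambda'|\le\frac12\|u-u'\|_\infty$. Rearranging gives the Lipschitz bound, and Lemma 1 gives the width. ∎

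**Proof of Theorem 3.** By shift invariance, every subgradient of $g$ has sum zero. Averaging over permutations then shows that $0\in\partial g(t\mathbf 1)$ for every $t$. So both $P=\mathrm{prox}_{\mu g}$ and $h^*$ fix constant vectors. Lemma 3, applied to $\mu g$ and to $\sum_eg(H_e)$, shows that both preserve the unit cube.

*Step 1: convergence.* Replace $\rho(h_v,p_e)$ in Algorithm 1 by $[P(H_e)]_v$. The bracket in its second step is a convex combination of $\ell_\infty$-nonexpansive maps. This exact iteration is therefore a $(1-\gamma)$-contraction of $[0,1]^{\mathcal V}$, and has a fixed point $\bar h$. By Lemma 1, each actual step stays in the cube and differs from the exact step by at most $1/m$. The final iterate thus satisfies
$$\|h-\bar h\|_\infty\le(1-\gamma)^L+\frac1{\gamma m}\le\frac\varepsilon2.$$

*Step 2: bias.* Write $P(\bar H_e)=\bar H_e-\mu q_e$, with $q_e\in\partial g(P(\bar H_e))$. Since $(1-\gamma)\mu/D=\gamma$, the fixed-point equation reads $\bar h_v=x_v-\sum_{e\ni v}q_{e,v}$. Optimality of $h^*$ gives $h_v^*=x_v-\sum_{e\ni v}q^*_{e,v}$ for some $q_e^*\in\partial g(H_e^*)$. All these subgradients have entries bounded by $\Lambda$.

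Put $\Delta=\bar h-h^*$ and $\beta=4\varepsilon^{-1}\log N$. Then $\beta\mu\Lambda=\varepsilon/(16D\Lambda)\le1$. Apply (2) on each hyperedge to the points $P(\bar H_e)$ and $H_e^*$. Adding the resulting nonnegative sums to $\sum_v\Delta_ve^{\beta\Delta_v}$ gives
$$\sum_v\Delta_ve^{\beta\Delta_v}\le\sum_e\sum_{v\in e}(q_{e,v}-q_{e,v}^*)\,e^{\beta\Delta_v}\big(e^{-\beta\mu q_{e,v}}-1\big)\le4D\Lambda^2\beta\mu\sum_ve^{\beta\Delta_v}.$$
Here $4D\Lambda^2\beta\mu=\varepsilon/4$. Let $\pi$ be the probability distribution with $\pi_v\propto e^{\beta\Delta_v}$. Its entropy is at most $\log N$, so
$$\max_v\Delta_v\le\frac1\beta\log\sum_ve^{\beta\Delta_v}=\sum_v\pi_v\Delta_v+\frac{\mathrm{Ent}(\pi)}\beta\le\frac\varepsilon2.$$
Exchanging the two points in (2) gives the same bound for $-\Delta$. The total error is at most $\varepsilon$. Finally, $1/\gamma=1+64S$ gives the stated width and depth. ∎

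### A.5 Proof of Theorem 2

A vector $q$ is a subgradient of $C$ at $z$ whenever
$$q_i=\frac1K\sum_{j\ne i}\omega_{ij},\qquad\omega_{ij}=-\omega_{ji}\in[-1,1],\qquad\omega_{ij}=\mathrm{sign}(z_i-z_j)\ \text{ if } z_i\ne z_j.\tag{3}$$
By convexity, $h=h^*(x)$ as soon as there are $q_e\in\partial C(H_e)$ and numbers $\lambda_e$ with
$$x_v=h_v+\sum_{e\ni v}\lambda_eq_{e,v}\quad\text{for all } v,\tag{4}$$
$$K\lambda_e=C(H_e)\quad\text{for all } e.\tag{5}$$
We solve these equations for a family of inputs and then apply Lemma 2.

**Step 1: the hypergraph.** Write $K=2k+1$, and define
$$\alpha=\frac{2k}K,\qquad\beta=\frac{k-1}K,\qquad\gamma=\frac{k+1}K,\qquad w_i=\frac{K-4i}K\ \ (1\le i\le k),\qquad W=\sum_iw_i^2,$$
$$\Gamma=\frac{6k\alpha\gamma}{K+k\beta^2+k\gamma^2},\qquad\kappa=\frac k{K^2(K+2W)}.$$
As $K\to\infty$, we have $W/K\to1/6$, $\Gamma\to6/5$ and $\kappa=\Theta(K^{-2})$. Let $T$ be the largest integer with $\kappa\Gamma^T\le1/400$, so that $T=\Theta(\log K)$. All estimates below assume that $K$ is large.

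The hyperedges lie on levels $0,\dots,T$, and each has a distinguished *head*.

- Level 0 contains one hyperedge $e_0$. Its head is the *root* $v_0$.
- An *inner* hyperedge, on a level $j<T$, consists of its head, $k$ new *anchors* and $k$ new *ports*. Each port is the head of six hyperedges on level $j+1$. These $6k$ hyperedges are its *children*.
- A *bottom* hyperedge, on level $T$, consists of its head and $k$ ordered pairs of new *leaves*.

There are $M=(6k)^T$ bottom hyperedges. The claims about degree, diameter and size follow.

Within a hyperedge on level $j$ we use *local coordinates*: features, attributes and subgradients are all multiplied by $(-1)^j$. This is harmless because $C$ is even. A port with local value $z$ has local value $-z$ as the head of a child.

**Step 2: a reference solution.** Assign local features and subgradient entries as follows.

| Node | Feature | Subgradient entry |
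|---|---|---|
| head | $1$ | $\alpha$ |
| anchor | $0$ | $\beta$ |
| port | $-1$ | $-\gamma$ |
| either leaf of pair $i$ | $w_i/2$ | $w_i$ |

These assignments are consistent across levels, and they satisfy (3) with $\omega=0$ on ties. Equation (5) gives $\bar\lambda_e=(\alpha+k\gamma)/K\to1/4$ on inner hyperedges, and $\bar\lambda_e=(\alpha+W)/K\to1/6$ on bottom hyperedges. Define attributes $\bar x$ by (4). Then $\|\bar x\|_\infty\le1+7\max_e\bar\lambda_e\le2.9$.

For $s,t\in[-1,1]^{Mk}$, obtain $x(s,t)\in[-3,3]^{\mathcal V}$ from $\bar x$ as follows. In pair $i$ of bottom hyperedge $e$, add $s_{e,i}/(2K)$ to the local attribute of the first leaf and $t_{e,i}/(2K)$ to that of the second. Call $s$ *balanced* if $\sum_iw_is_{e,i}=0$ for every bottom hyperedge $e$. From now on, $s$ and $t$ are balanced.

**Step 3: solving (3) and (4).** Let $\lambda_e=\bar\lambda_e+\nu_e$, where for now the $\nu_e$ are arbitrary numbers with $|\nu_e|\le1/200$. Then $\lambda_e\ge1/5$ on inner hyperedges and $1/8\le\lambda_e\le1/4$ on bottom hyperedges.

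For an inner hyperedge $e$, let $\langle\nu\rangle_e$ be the mean of $\nu$ over its children. Put
$$b_e=\gamma\nu_e+6\alpha\langle\nu\rangle_e,\qquad r_f=-b_e\ \text{ for each child } f \text{ of } e,\qquad r_{e_0}=-\alpha\nu_{e_0}.$$
These numbers have absolute value at most $7/200$. Give the head of each hyperedge $e$ the local feature $1+r_e$ and the subgradient entry $\alpha$. Then (4) holds at the root.

*Inner hyperedges.* Give every anchor the feature $-\beta\nu_e$ and the entry $\beta$. Give every port $v$ the feature $-1+b_e$, which agrees with its feature as a head, and the entry $-\gamma+\zeta_v$, where
$$\zeta_v=\frac\alpha{\lambda_e}\Big(\sum_{f:\ \mathrm{head}(f)=v}\nu_f-6\langle\nu\rangle_e\Big).$$
Equation (4) holds at the anchors. At a port, its right side differs from the reference value by
$$b_e-\gamma\nu_e+\lambda_e\zeta_v-\alpha\sum_{f:\ \mathrm{head}(f)=v}\nu_f=0,$$
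so it holds there too.

To check (3), note that the head is still above the anchors, and the anchors are above the ports. The $\zeta_v$ sum to zero over the ports of $e$, and $|\zeta_v-\zeta_{v'}|\le5\cdot12/200\le k/K$. So (3) holds with $\omega_{vv'}=\frac Kk(\zeta_v-\zeta_{v'})$ between ports and $\omega=0$ between anchors.

*Bottom hyperedges.* For pair $i$, let $\omega_i=\mathrm{clip}_{[-1,1]}\big((s_{e,i}-t_{e,i})/(4\lambda_e)\big)$. Give its two leaves the entries $w_i+\omega_i/K$ and $w_i-\omega_i/K$, and the features
$$z_i=(\tfrac12-\nu_e)w_i+\frac{s_{e,i}}{2K}-\frac{\lambda_e\omega_i}K,\qquad z_i'=(\tfrac12-\nu_e)w_i+\frac{t_{e,i}}{2K}+\frac{\lambda_e\omega_i}K.$$
Then (4) holds at both leaves. Either $z_i=z_i'$ or $\omega_i=\mathrm{sign}(z_i-z_i')$, and
$$|z_i-z_i'|=\frac{\chi_{e,i}}K,\qquad\chi_{e,i}:=\Big(\frac{|s_{e,i}-t_{e,i}|}2-2\lambda_e\Big)_+\in[0,1].$$
Both features lie within $1/(2K)$ of the center $(\frac12-\nu_e)w_i$. Consecutive centers are more than $1/K$ apart, so the pairs keep their order. All leaves stay below the head. Hence (3) holds.

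**Step 4: solving (5).** Given the orderings just established, an inner hyperedge has
$$C(H_e)=\alpha(1+r_e)-k\beta^2\nu_e-k\gamma(-1+b_e),$$
and a bottom hyperedge has
$$C(H_e)=\alpha(1+r_e)+\sum_iw_i(z_i+z_i')+\frac1K\sum_i|z_i-z_i'|.$$
Let $\theta_e=\frac1k\sum_i\chi_{e,i}\in[0,1]$ on bottom hyperedges, and $\theta_e=0$ elsewhere. Subtract the reference values and use that $s$ and $t$ are balanced. Equation (5) becomes
$$(K+k\beta^2+k\gamma^2)\,\nu_e=-6k\alpha\gamma\,\langle\nu\rangle_e+\alpha r_e\qquad(e\text{ inner}),$$
$$(K+2W)\,\nu_e=\frac k{K^2}\,\theta_e+\alpha r_e\qquad(e\text{ bottom}).$$

Substitute $\nu_e=\kappa(-\Gamma)^{T-j}u_e$ for $e$ on level $j$. If $\|u\|_\infty\le2$, then $|\nu_e|\le1/200$, as Step 3 requires. The system becomes
$$u=\mathsf Au+\theta(u)+\mathsf Eu.\tag{6}$$
Here $(\mathsf Au)_e$ is the mean of $u$ over the children of $e$, and is zero on bottom hyperedges. The linear map $\mathsf E$ collects the terms $\alpha r_e$. On level $j$ we have $|r_e|\le(\Gamma+6)\kappa\Gamma^{T-j}\|u\|_\infty$, so $\|\mathsf Eu\|_\infty\le8\|u\|_\infty/K$.

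Since $\mathsf A^{T+1}=0$, the inverse $(I-\mathsf A)^{-1}=\sum_{l=0}^T\mathsf A^l$ has $\ell_\infty$ operator norm at most $T+1$. The entry of $(I-\mathsf A)^{-1}\theta$ at $e$ is the mean of $\theta$ over the bottom hyperedges at or below $e$, so it lies in $[0,1]$. Also $16(T+1)/K\le1/20$. Therefore the continuous map
$$u\mapsto(I-\mathsf A)^{-1}\big(\theta(u)+\mathsf Eu\big)$$
sends $[-2,2]^{\mathcal E}$ into itself, and Brouwer's theorem gives a solution of (6).

The features of Step 3 for this solution are $h^*(x(s,t))$. Writing $\bar\theta$ for the mean of $\theta$ over all bottom hyperedges, we obtain
$$h^*_{v_0}(x(s,t))=1-\alpha\kappa(-\Gamma)^Tu_{e_0},\qquad|u_{e_0}-\bar\theta|\le\frac{16(T+1)}K\le\frac1{20}.\tag{7}$$

**Step 5: the collision.** Let $B\le K/9$. Apply Lemma 2 with $U$ the set of all first leaves, $n=Mk$, and $\ell$ given by the $M$ balance constraints. Only the $M$ bottom hyperedges are cut, so $R=M(2B+1)\le n/2$. We obtain a balanced $s$, with at least half of its entries equal to $\pm1$, such that the root has the same output on $x(s,s)$ and $x(-s,s)$.

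For $x(s,s)$ we have $\theta=0$, so $u=0$ solves (6) and $h^*_{v_0}=1$.

For $x(-s,s)$, each entry with $|s_{e,i}|=1$ gives $\chi_{e,i}=1-2\lambda_e\ge1/2$. Hence $\bar\theta\ge1/4$, and $u_{e_0}\ge1/5$ by (7). Maximality of $T$ gives $\kappa\Gamma^T>1/(400\Gamma)$, and $\alpha/\Gamma\ge4/5$. Therefore
$$|h^*_{v_0}-1|\ge\frac45\cdot\frac1{400}\cdot\frac15=\frac1{2500}.$$
The network errs by at least $1/5000$ on one of the two inputs. After rescaling to $[0,1]$, its error is at least $1/30000$. ∎

**Proof of the remark on sharpness.** One layer of width $K$, with a separate coordinate for each node of a hyperedge, reveals all attributes of a bottom hyperedge to its head. The head computes $\theta_e$ with $\bar\lambda_e$ in place of $\lambda_e$, which changes it by at most $2|\nu_e|\le4\kappa$. Then $T$ layers of width one average these values up the tree. By (7), the root recovers $h^*_{v_0}$ with error $O(\log K/K)$ for all balanced $s,t$, using budget $K+T$. ∎
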